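# The limiting spectrum of the HpHard variational inequality and its exact complexity for span methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Extragradient-type methods are routinely compared on the random HpHard problem, whose operator is $u\mapsto Mu+q$ with $M=NN^T+B+\Delta$. We ask how many operator evaluations this test requires, for the model with uniform entries used by Noinakorn et al. As the dimension $m$ grows, the eigenvalues of $M$, divided by $(m/192)^{1/3}$, stay near the region $\{x+iy:\ x\ge1,\ y^2\le16(x^{-1}-x^{-4})\}$ and trace out its boundary up to the end of the bulk. We deduce that, where the constraints are inactive or on any face of the feasible set, the best span method needs
$$\frac{(m/3)^{1/3}}{\sqrt{2^{5/3}-3}}\,\ln\frac1\varepsilon$$
evaluations to reduce the worst initial error by the factor $\varepsilon$. This holds to leading order, with high probability, as $m\to\infty$ and then $\varepsilon\to0$. The lower bound allows arbitrary adaptive coefficients.

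## 1 Introduction

Let $\mathcal D\subset\mathbb R^m$ be closed and convex and let $\mathcal S:\mathbb R^m\to\mathbb R^m$. The variational inequality problem is:
$$\text{find }u^*\in\mathcal D\text{ such that }\langle\mathcal S(u^*),y-u^*\rangle\ge0\quad\forall y\in\mathcal D.\tag{VIP}$$
For $L$-Lipschitz operators and $0<\tau<1/L$, Noinakorn, Wairojjana, Pakkaranang and Pholasa [20] proposed the scheme
$$t_n=(1-\psi_n)\big(u_n+\alpha_n(u_n-u_{n-1})\big),\quad y_n=P_{\mathcal D}(t_n-\tau\mathcal S(t_n)),\quad u_{n+1}=P_{\mathcal D}(t_n-\tau\mathcal S(y_n)).\tag{1}$$
The case $\psi_n=\alpha_n=0$ is Korpelevich's method [18]. Their first evidence of acceleration is a table of iteration counts against the dimension for the HpHard problem
$$\mathcal S(u)=Mu+q,\qquad M=NN^T+B+\Delta,\qquad B=\tfrac12(K-K^T),\qquad\mathcal D=\{u:Qu\le b\}.\tag{2}$$
Here $N$ and $K$ are square, $\Delta$ is diagonal, and $Q$ has 100 rows. The random entries of $N,K,\Delta,Q,b$ are independent and uniform on $[0,1]$. The test goes back to Harker and Pang [17] and remains in use [8].

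Such a table compares methods with each other, but not with what is possible. The usual linear rates [2,25] do not supply that comparison. They depend on the ratio of $L\sim m^2/4$ to the modulus of strong monotonicity, which is at most $1+o(1)$ by Lemma 2.1. Optimal methods can be designed once the shape of the spectrum is known [3,11,12], and exact average-case rates are available for symmetric and normal matrices [9,10,21]. The matrix $M$ is not normal.

Hall and Ho [16] computed the Brown measure of a self-adjoint element plus an imaginary semicircular element, which describes the global spectrum of such sums. On that scale $B$ is invisible, since it has norm $O(\sqrt m)$ while the bulk of $NN^T$ has width $m/3$. The speed of convergence is decided by the vanishing fraction of eigenvalues nearest the origin.

This leads to the following question:

*"What is the least number of operator evaluations with which any method of this kind can solve the HpHard problem?"*

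We answer it for *span methods*, which choose each new point in the starting point plus the span of the operator values already computed. Their coefficients may depend on anything. While its projections are inactive, (1) is a span method if it starts at the origin or if $\psi_n=0$ and $u_0=u_1$.

Theorem 3.4 finds the limiting shape of the spectrum on the scale $m^{1/3}$. Theorem 3.6 turns it into matching upper and lower bounds with the constant given in the abstract. Corollary 3.7 gives the exact local rate of (1) for $q=0$ and a fixed inertial factor below one. We work in exact arithmetic, we do not count the cost of identifying the active face, and we make no claim about algorithms outside the span model.

Several ideas are borrowed. The boundary curve is the Hall–Ho formula evaluated at the infinite measure $\frac2\pi t^{-1/2}dt$, and the map that flattens it is Biane's [6]. The Fock space computation is in the spirit of Lehner [19]. The passage from approximate to true eigenvalues follows the principle that Tang and Zworski [24] used for resonances.

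Section 2 collects the cited results. Section 3 contains the theorems and proofs, and Section 4 evaluates the formulas for the parameters of [20].

## 2 Background

We write *w.h.p.* for "with probability tending to one as $m\to\infty$". The letters $c,C$ denote positive constants independent of $m$, and inequalities are asserted for large $m$. For an operator $X$ put $s_{\min}(X)=\|X^{-1}\|^{-1}$, which is zero if $X$ is not invertible.

**Lemma 2.1** [1,14,15] *Let $Y$ be an $m\times m$ matrix with i.i.d. bounded centred entries of variance $1/12$. Then w.h.p. $\|Y\|^2\le(1+o(1))m/3$. Moreover, w.h.p. for all $x\ge0$, the number of eigenvalues of $YY^T$ in $[0,x]$ differs by at most $m^{1/10}$ from*
$$\frac m{2\pi}\int_0^{12x/m}\sqrt{(4-t)_+/t}\,dt .$$

Let $l_i$ be the creation operators on the full Fock space. They raise the tensor degree by one and satisfy $l_i^*l_j=\delta_{ij}$.

**Lemma 2.2** [4, Theorems 2.2 and 2.4], [7] *Let $X=X_0+\sum_i\xi_iX_i$, where the $X_i$ are self-adjoint $d\times d$ matrices and the $\xi_i$ are independent, real and centred, with variance one and $\|\xi_iX_i\|\le R$. Put*
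$$X_{\rm free}=X_0\otimes1+\sum_iX_i\otimes(l_i+l_i^*),\qquad\sigma^2=\Big\|\sum_iX_i^2\Big\|,\qquad\varsigma^2=\sup_{\|Y\|_{\rm Fro}=1}\sum_i|\operatorname{tr}YX_i|^2 .$$
*With probability at least $1-(d+1)e^{-t}$, the Hausdorff distance between the spectra of $X$ and $X_{\rm free}$ is at most*
$$C\big(\sqrt{\varsigma\sigma}\,(\ln d)^{3/4}+\varsigma t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big).$$

**Lemma 2.3** [22,23] *Let $E\subset\mathbb C$ be a nondegenerate continuum with connected complement. Let $\Phi$ map its exterior conformally onto $\{|w|>1\}$, with $\Phi(z)\sim z/\operatorname{cap}E$ at infinity, and put $g_E=\ln|\Phi|$.*

*(i) Every polynomial $P$ of degree at most $n$ satisfies $|P(z)|\le e^{ng_E(z)}\max_E|P|$.*

*(ii) We have $\operatorname{cap}E\ge\frac14\operatorname{diam}E$ and $g_E(z)^2\le\operatorname{dist}(z,E)/\operatorname{cap}E$.*

The last inequality follows by integrating Löwner's bound $|(\Phi^{-1})'(w)|\ge(1-|w|^{-2})\operatorname{cap}E$.

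**Lemma 2.4** [5] *Given finitely many real unit vectors $v_j$ and positive weights with $\sum w_j=1$, there is a unit vector $v$ with $|\langle v,v_j\rangle|\ge w_j$ for all $j$.*

To see this, normalize a longest vector of the form $\sum\pm w_jv_j$.

## 3 Main results

We assume the following throughout.

**(S1)** The matrix $M$ is distributed as in (2).

**(S2)** $F\subset\mathbb R^m$ is a deterministic subspace of codimension at most a fixed number $p$. The columns of $U$ are an orthonormal basis of $F$, and $M_F=U^TMU$.

Condition (S2) accounts for the constraints. If $u^*$ lies in the relative interior of a face with direction space $F$, then on this face $U^T\mathcal S(u)=M_FU^T(u-u^*)$. The case $F=\mathbb R^m$ is an interior solution. Since $Q$ is independent of $M$ and there are at most $2^{100}$ direction spaces, our theorems hold w.h.p. for all faces simultaneously.

Let $\mathcal P_n$ be the set of real polynomials of degree at most $n$ with $P(0)=1$. After $n$ evaluations, a span method on the face turns the initial error $v$ into $P(M_F)v$ for some $P\in\mathcal P_n$, which may depend on $v$.

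Put
$$\mu=(m/192)^{1/3},\qquad\omega=4\mu=(m/3)^{1/3},\qquad\ell=4\omega^2=\frac m{3\mu},\qquad\kappa=\frac2{3\omega^2},$$
$$H=\mu^{-1}U^T(NN^T+\Delta)U,\qquad J=\mu^{-1}U^TBU,\qquad Z=H+J=\mu^{-1}M_F .$$
For $i<j$ the variables $B_{ij}$ are independent and centred, with variance $1/24=\kappa\mu^2$ and density at most $2$. Finally, let
$$\Omega=\{x+iy:\ x\ge1,\ y^2\le16(x^{-1}-x^{-4})\},\qquad h_0=\sqrt{2^{5/3}-3}.$$
The boundary of $\Omega$ is a smooth curve, and $|y|\le4x^{-1/2}$ on $\Omega$.

**Lemma 3.1** *Let $\mathcal V=\{s:|s|^2\operatorname{Re}s>1\}$, $\lambda(s)=2/s-s^2$ and $\varphi(s)=s^2+2/s-3$. Then $\lambda$ maps $\mathcal V$ conformally onto $\mathbb C\setminus\Omega$, and $\lambda(\partial\mathcal V)=\partial\Omega$. The function $h$ defined by $h(\lambda(s))=\operatorname{Re}\sqrt{\varphi(s)}$ is harmonic outside $\Omega$ and tends to zero at $\partial\Omega$. Moreover, $h(z)-\operatorname{Re}\sqrt{1-z}$ is bounded and $h(0)=h_0$.*

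*Proof* A point $s=s_1+is_2\in\partial\mathcal V$ has $x=|s|^2\ge1$ and $s_1=1/x$. Hence
$$\lambda(s)=x-4is_1s_2,\qquad16s_1^2s_2^2=16(x^{-1}-x^{-4}),\qquad\varphi(s)=4x^{-2}-x-3 .$$
Thus $\lambda(\partial\mathcal V)=\partial\Omega$ and $\varphi(\partial\mathcal V)=(-\infty,0]$.

For distinct $s\in\mathcal V$ and $s'\in\overline{\mathcal V}$ we have $|ss'(s+s')|\ge2|ss'|\sqrt{\operatorname{Re}s\operatorname{Re}s'}>2$. Therefore neither of
$$\frac{\lambda(s)-\lambda(s')}{s'^2-s^2}=1+\frac2{ss'(s+s')},\qquad\frac{\varphi(s)-\varphi(s')}{s^2-s'^2}=1-\frac2{ss'(s+s')}$$
vanishes. So $\lambda$ is injective on $\mathcal V$, the set $\lambda(\mathcal V)$ misses $\partial\Omega$, and $\varphi(\mathcal V)$ misses $(-\infty,0]$.

Since $\lambda(s)\to\infty$ as $s\to\infty$, the connected set $\lambda(\mathcal V)$ is a component of $\mathbb C\setminus\partial\Omega$. It contains $0=\lambda(2^{1/3})$, so it is $\mathbb C\setminus\Omega$. This gives the harmonicity and the boundary values of $h$, and $h(0)^2=\varphi(2^{1/3})=2^{5/3}-3$. Finally, $\varphi(s)-(1-\lambda(s))=4/s-4$ is bounded on $\mathcal V$, and $\operatorname{Re}\sqrt{\,\cdot\,}$ is Hölder continuous on $\mathbb C$. ∎

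We next introduce the free model of $J$. Write $J=\sum_{i<j}\mu^{-1}B_{ij}C_{ij}$ with $C_{ij}=U^T(e_ie_j^T-e_je_i^T)U$. Direct multiplication gives $\sum_{i<j}C_{ij}^TXC_{ij}=(\operatorname{tr}X)I-X^T$. With $\mathcal L=\sqrt\kappa\sum_{i<j}C_{ij}\otimes l_{ij}$, we obtain
$$J_{\rm free}=\mathcal L-\mathcal L^*,\qquad\mathcal L^*X\mathcal L=\kappa\big((\operatorname{tr}X)I-X^T\big).\tag{3}$$
In particular, $\|W\mathcal L\|^2\le\kappa\operatorname{tr}W^2$ for every real positive definite $W$.

Suppose that $X_0$ and such a $W$ depend only on $H$, with $\|W\|\le C$ and $\kappa\operatorname{tr}W^2\le C$. Condition on $H$ and apply Lemma 2.2 to the self-adjoint dilation of $X_0+WJW$. Here $\sigma\le C$ and $R\le C/\omega$. Also $\varsigma\le C/\omega$, because the matrices $e_ie_j^T-e_je_i^T$ are orthogonal. Taking $t=22\ln m$ gives the following comparison.

**(C)** *With conditional probability at least $1-m^{-20}$, the norm and $s_{\min}$ of $X_0+WJW$ are within $\omega^{-1/4}$ of those of $X_0+WJ_{\rm free}W$.*

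**Lemma 3.2** *Put $W_z=|H-z|^{-1/2}$ and*
$$\rho(t)=\tfrac2\pi t^{-1/2}(1-t/\ell)_+^{1/2},\qquad\chi(z)=(1+|z|)^{-1/2}\ln(2+|z|)+\omega^{-3/2}.$$
*Fix $\delta\in(0,1]$. Then w.h.p., for all $z$ with $\operatorname{dist}(z,[0,\infty))\ge\delta$,*
$$\kappa\operatorname{tr}W_z^2\le C_\delta\chi(z),\qquad\Big|\kappa\operatorname{tr}(H-z)^{-1}-\int_0^\infty\frac{\rho(t)\,dt}{t-z}\Big|\le C_\delta\Big(\frac{\chi(z)}\omega+\omega^{-3/2}\Big),\tag{4}$$
$$\|W_zJW_z\|\le C_\delta\big(\chi(z)^{1/2}+\omega^{-1/4}\big).\tag{5}$$

*Proof* The matrix $N$ is a rank-one perturbation of a matrix $Y$ as in Lemma 2.1. We work on the event of that lemma, which does not involve $B$.

Let $H_0=\mu^{-1}U^TNN^TU$. By interlacing, $\kappa$ times the counting function of $H_0$ differs from $\int_0^x\rho$ by $O(\kappa m^{1/10})=O(\omega^{-3/2})$. The functions $(t-z)^{-1}$ and $|t-z|^{-1}$ have variation at most $\pi/\delta$ on $[0,\infty)$. Splitting the integral at $|z|/2$ and $2|z|$ shows that $\int\rho(t)|t-z|^{-1}dt\le C_\delta\chi(z)$. Integration by parts now proves (4) for $H_0$.

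Passing to $H$ moves each eigenvalue by at most $1/\mu$. This changes each term of the traces by a fraction $O_\delta(1/\omega)$ of its modulus, so (4) follows.

For fixed $z$, (3) gives $\|W_zJ_{\rm free}W_z\|\le2\|W_z\|(\kappa\operatorname{tr}W_z^2)^{1/2}$, and (C) yields (5). Apply this on a $\delta/2$-net of the admissible $z$ with $|z|\le m^3$, which needs $O_\delta(m^6)$ points. The commuting matrices $|H-z|$ and $|H-z'|$ are comparable within a factor 2 when $|z-z'|\le\delta/2$, so (5) extends from the net. For $|z|>m^3$ it is immediate from $\|H\|,\|J\|\le m^2$. ∎

Define $\beta_m(w)=\kappa\operatorname{tr}(H+w)^{-1}$ and $r_m(w)^2=\kappa\operatorname{tr}|H+w|^{-2}$. The second is minus the divided difference of $\beta_m$ at $w$ and $\bar w$. Hence (4) gives, locally uniformly for $\operatorname{Re}s>0$,
$$\beta_m(s^2)-s^2\to\lambda(s),\qquad r_m(s^2)^2\to\frac1{|s|^2\operatorname{Re}s}.\tag{6}$$

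**Lemma 3.3** *Let $W=(H+1)^{-1/2}$ and $X(z)=W(Z-z)W$.*

*(i) If $\mathcal K$ is compact and disjoint from $\Omega$, then w.h.p. $\|X(z)^{-1}\|\le C_{\mathcal K}$ on $\mathcal K$.*

*(ii) If $z_0\in\partial\Omega$, there are points $z_m\to z_0$ in probability such that w.h.p. $s_{\min}(X(z_m))\le2\omega^{-1/4}$.*

*(iii) On any fixed circle, w.h.p. the mean of $\ln^+\|X(z)^{-1}\|$ is at most $9\ln m$.*

*Proof* Let $w$ range over a compact subset of $\mathbb C\setminus(-\infty,0]$. Put
$$G=(H+w)^{-1},\quad\Theta=(H+w)W^2,\quad A=G\mathcal L,\quad V=W^{-1}AW,$$
and let $\tilde V$ be $V$ with $w$ replaced by $\bar w$. Since $G^T=G$, (3) gives
$$(1-\mathcal L^*G)(H+w+\mathcal L)=H+J_{\rm free}-(\beta_m(w)-w)+\kappa G .$$
Multiplying by $W$ on both sides, we obtain
$$X_{\rm free}(\beta_m(w)-w)=(1-\tilde V^*)\,\Theta\,(1+V)-\kappa WGW.\tag{7}$$
Here $\|\Theta^{\pm1}\|\le C$, and the last term has norm $O(\kappa)$. By (3) and (4),
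$$A^*A=r_m(w)^2-\kappa|G|^2,\qquad\|W^{-1}A\|=\|\Theta^{-1}W\mathcal L\|\le C.\tag{8}$$
Consequently $\|V^k\|,\|\tilde V^k\|\le Cr_m(w)^{k-1}$ for $k\ge1$.

(i) For $z=\lambda(s)\in\mathcal K$ with $s\in\mathcal V$, take $w=s^2$. By (6), $r_m(w)\le1-c$ and $\beta_m(w)-w=z+o(1)$. The Neumann series shows that both outer factors in (7) have bounded inverses. Both $X(z)$ and $X_{\rm free}(z)$ are 1-Lipschitz in $z$. Hence $s_{\min}(X_{\rm free}(z))\ge c_{\mathcal K}$ on $\mathcal K$, and (C) on a finite net proves (i).

(ii) Write $z_0=\lambda(s_0)$ with $s_0\in\partial\mathcal V$. By (6), $r_m(ts_0^2)^2\to t^{-3/2}$ for $t>0$. So there are $w_m\to s_0^2$ with $r_m(w_m)=1$, and $z_m=\beta_m(w_m)-w_m\to z_0$.

For $w=w_m$ we have $1-C\kappa\le A^*A\le1$. Take a unit vector $\xi_0$ of tensor degree zero, and put $k_0=\lfloor1/\kappa\rfloor$ and $\xi=\sum_{k=1}^{k_0}(-A)^k\xi_0$. The terms are orthogonal and have norm at least $c$, so $\|W^{-1}\xi\|\ge\|\xi\|\ge c\kappa^{-1/2}$. On the other hand,
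$$(1+V)W^{-1}\xi=-W^{-1}\big(A\xi_0+(-A)^{k_0+1}\xi_0\big)$$
has norm at most $C$ by (8). Thus $s_{\min}(X_{\rm free}(z_m))\le C\sqrt\kappa=O(1/\omega)$, and (C) proves (ii).

(iii) Fix $\zeta\in\mathbb C$. The determinant of $M_F-\zeta$ is a nonzero polynomial in the variables $\Delta_{ii}$ and $B_{ij}$, so almost surely $D=U(M_F-\zeta)^{-1}U^T$ exists. Increasing $\Delta_{ii}$ by $x$, or $B_{ij}=-B_{ji}$ by $x$, multiplies the determinant by
$$1+xD_{ii},\qquad\text{or}\qquad1+x(D_{ji}-D_{ij})+x^2(D_{ii}D_{jj}-D_{ij}D_{ji}).$$

Given the other variables, the determinant has at most two roots in the chosen one. That variable has density at most 2, so it lies within $1/t$ of a root with probability at most $8/t$. Outside an event of probability $8m^2/t$ we therefore have, for all $i,j$,
$$|D_{ii}|\le t,\qquad|D_{ij}-D_{ji}|\le2t,\qquad|D_{ij}D_{ji}|\le2t^2 .$$
These imply $|D_{ij}|\le3t$ and $\|D\|\le3mt$.

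With $\zeta=\mu z$ we have $\|X(z)^{-1}\|\le2m^2\|D\|$. Integrating the tail bound gives $\mathbb E(\ln\|X(z)^{-1}\|-8\ln m)^+\le Cm^{-3}$. Fubini's theorem and Markov's inequality finish the proof. ∎

**Theorem 3.4** *Assume (S1)–(S2) and fix $\delta\in(0,1)$. Then w.h.p. $Z=M_F/\mu$ has the following properties.*

*(a) $\|(Z-z)^{-1}\|\le C_\delta$ whenever $\operatorname{dist}(z,\Omega)\ge\delta$. In particular, every eigenvalue lies within $\delta$ of $\Omega$.*

*(b) Every point of $\partial\Omega$ with real part at most $(1-\delta)\ell$ lies within $\delta$ of an eigenvalue.*

*(c) For one of the two numbers $\Lambda\in\{(1+\delta/2)\ell,(1+\delta)\ell\}$, the resolvent has norm at most one on the strip $|\operatorname{Re}z-\Lambda|\le1$. At most one eigenvalue lies to the right of this strip, and it is simple and real.*

*In particular, the least real part of an eigenvalue of $M_F$, divided by $(m/192)^{1/3}$, tends to one in probability.*

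*Proof* Write $H-z=W_z^{-1}\Theta_zW_z^{-1}$ with $\Theta_z$ unitary. Then $(Z-z)^{-1}=W_z(\Theta_z+W_zJW_z)^{-1}W_z$. Whenever $\|W_zJW_z\|\le\frac12$, it follows that
$$\|(Z-z)^{-1}\|\le2\|W_z\|^2,\qquad|\operatorname{tr}(Z-z)^{-1}-\operatorname{tr}(H-z)^{-1}|\le2\|W_zJW_z\|\operatorname{tr}W_z^2.\tag{9}$$

(a) For $|z|$ above a constant depending on $\delta$, use (5) and (9). The remaining $z$ form a compact set, on which Lemma 3.3(i) applies because $(Z-z)^{-1}=WX(z)^{-1}W$.

(b) Let $x_0$ be a large constant depending on $\delta$. We distinguish two cases.

**Case 1: real part at most $x_0$.** By compactness, and since $\delta$ is arbitrary, it suffices to treat one point $z_0\in\partial\Omega$. Fix $\epsilon\in(0,\delta/16)$ so small that
$$\vartheta_0:=\frac{\ln4}{\ln(\delta/4\epsilon)}<\frac1{27\cdot13}$$
and some point $z_1$ has $|z_1-z_0|=3\epsilon$ and $\operatorname{dist}(z_1,\Omega)\ge2\epsilon$.

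Suppose that no eigenvalue lies within $\delta$ of $z_0$. Then $f(z)=\ln^+\|X(z)^{-1}\|$ is subharmonic near the disc $|z-z_1|\le\delta/2$. Lemma 3.3(iii) on its boundary and the Poisson integral give $f\le27\ln m$ for $|z-z_1|\le\delta/4$. Lemma 3.3(i) gives $f\le C_\epsilon$ for $|z-z_1|\le\epsilon$. By the three circles theorem,
$$f(z)\le C_\epsilon+27\vartheta_0\ln m\le C_\epsilon+\tfrac1{13}\ln m\qquad\text{for }|z-z_1|\le4\epsilon .$$
But Lemma 3.3(ii) provides a point of this disc where $f\ge\frac1{12}\ln m-C$. This is a contradiction for large $m$.

**Case 2: real part $x\in[x_0,(1-\delta)\ell]$.** For $y\in\{\delta/100,\delta/50\}$ put $I(y)=\kappa\operatorname{Im}\operatorname{tr}(Z-x-iy)^{-1}$. Since $\omega\ge\sqrt x/2$, estimates (4), (5) and (9) give, uniformly in $x$,
$$I(y)=\int_0^\infty\frac{y\rho(t)\,dt}{(t-x)^2+y^2}+O_\delta(x^{-5/8}\ln^2x).$$
Splitting at $|t-x|=\sqrt x$ shows that the integral is $\pi\rho(x)+O_\delta(1/x)$. As $\rho(x)\ge c_\delta x^{-1/2}$, for large $x_0$ we get
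$$0<I(\delta/50)<1.5\,I(\delta/100).\tag{10}$$

Suppose that no eigenvalue lies within $\delta/2$ of $x$. Write the eigenvalues as $x+a_j+ib_j$ and apply (a) with $\delta/100$. Those with real part at least $x_0/2$ have $|b_j|\le\delta/50$, hence $|a_j|\ge\delta/3$. The others have $|b_j|\le5$ and $|a_j|\ge x_0/2$. In both cases $|b_j|+y\le0.12|a_j|$.

The spectrum is closed under conjugation. So, with $\phi_j(t)=t/(a_j^2+t^2)$,
$$I(y)=\frac\kappa2\sum_j\big(\phi_j(b_j+y)-\phi_j(b_j-y)\big).$$
On the intervals concerned, $0.9\le a_j^2\phi_j'\le1$. Therefore $I(\delta/50)\ge1.8\,I(\delta/100)$, contrary to (10). The points of $\partial\Omega$ with real part $x$ lie within $4x_0^{-1/2}\le\delta/2$ of $x$, so (b) follows.

(c) By Lemma 2.1 and interlacing, $H$ has at most one eigenvalue above $(1+o(1))\ell$. Thus one choice of $\Lambda$ is at distance at least $\delta\ell/4$ from the spectrum of $H$. Lemma 2.1 applied to the centred matrix $K$ gives $\|J\|=O(\sqrt m/\mu)=o(\ell)$. Hence the resolvent of $H+tJ$ has norm $o(1)$ on the strip for all $t\in[0,1]$. No eigenvalue crosses the strip as $t$ varies, and a single eigenvalue to its right is real by symmetry. ∎

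The next lemma extracts the constant $h_0$ from this shape.

**Lemma 3.5** *Fix $\vartheta\in[\frac12,2]$ and let $E=\Omega\cap\{\operatorname{Re}z\le\vartheta^2\ell\}$. Then*
$$g_E(z)\le\frac3\omega\sqrt{\operatorname{dist}(z,E)},\qquad\lim_{m\to\infty}\omega g_E(0)=\frac{h_0}\vartheta.\tag{11}$$

*Proof* The segment $\Sigma=[1,\vartheta^2\ell]\subset E$ has capacity at least $\omega^2/9$. Lemma 2.3(ii) gives the first assertion, both for $E$ and for $\Sigma$. In particular $g_\Sigma\le6/\omega$ on $E$, so the maximum principle yields $g_\Sigma-6/\omega\le g_E\le g_\Sigma$ outside $E$.

The explicit formula for $g_\Sigma$ shows that $\vartheta\omega g_\Sigma(z)\to\operatorname{Re}\sqrt{1-z}$ locally uniformly. Thus the functions $\vartheta\omega g_E$ form a normal family outside $\Omega$. Any limit is harmonic, differs from $\operatorname{Re}\sqrt{1-z}$ by a bounded function, and vanishes at $\partial\Omega$ by the first assertion. Its difference from $h$ is bounded and harmonic with zero boundary values, and hence is zero by the extended maximum principle. ∎

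The upper bound will be attained by a weighted Faber method, of the type studied in [12].

---

**Algorithm 1** (Faber method for the limiting shape)

**Step 0:** Choose $n\ge2$ and a small $\delta>0$. Take $\Lambda$ from Theorem 3.4(c), put $E=\Omega\cap\{\operatorname{Re}z\le\Lambda\}$, and let $\Phi$ be its exterior map.

**Step 1:** Let $P_0$ be the polynomial part at infinity of $\Psi(z)=\Phi(z)^n/(z-2)^2$.

**Step 2:** Put $P(z)=P_0(z)/P_0(0)$. If $Z$ has an eigenvalue $\lambda_*>\Lambda$, multiply $P$ by $1-z/\lambda_*$.

**Step 3:** Use at most $n$ evaluations to form the point whose error is $P(Z)v$, where $v$ is the initial error.

---

**Theorem 3.6** *Assume (S1)–(S2). Fix $\eta>0$ and $T\ge1$, and let $n=\lfloor T(m/3)^{1/3}\rfloor$. Then w.h.p.*
$$cT^{-2}e^{-h_0T}\le\max_{\|v\|=1}\min_{P\in\mathcal P_n}\|P(M_F)v\|\le\min_{P\in\mathcal P_n}\|P(M_F)\|\le C_\eta e^{-(h_0-\eta)T},\tag{12}$$
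*where $c$ and $C_\eta$ do not depend on $T$.*

*Consequently, let $\mathcal N(\varepsilon)$ be the least number of evaluations with which span methods on $F$ can reduce every initial error by the factor $\varepsilon$. For each $\eta>0$ and each fixed $\varepsilon<\varepsilon_0(\eta)$, w.h.p.*
$$1-\eta\le\frac{\mathcal N(\varepsilon)\sqrt{2^{5/3}-3}}{(m/3)^{1/3}\ln(1/\varepsilon)}\le1+\eta .$$

*Proof* The last statement follows from (12) by taking $T$ close to $h_0^{-1}\ln(1/\varepsilon)$. The middle inequality in (12) is clear. Since $\mathcal P_n$ is invariant under rescaling of the variable, we may replace $M_F$ by $Z$.

**Lower bound.** Take $E$ as in Lemma 3.5 with $\vartheta=1-1/(2T)$, and put $\delta'=e^{-9}T^{-2}/4$. By Theorem 3.4(b), w.h.p. we can select eigenvalues $\lambda_j$, each within $\delta'$ of $\partial E$, such that every point of $\partial E$ is within $\delta'$ of one of them. We may keep at most $CT^2$ of them in each vertical strip of unit width. Then $\sum_j|\lambda_j|^{-2}\le CT^2$.

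Choose unit left eigenvectors $\xi_j$, with phases such that $\|\operatorname{Re}\xi_j\|\ge2^{-1/2}$. Apply Lemma 2.4 to the normalized real parts, with weights proportional to $|\lambda_j|^{-2}$. This gives a real unit vector $v$ with $|\xi_j^Tv|\ge cT^{-2}|\lambda_j|^{-2}$. Since $\xi_j^TP(Z)v=P(\lambda_j)\xi_j^Tv$, every polynomial satisfies
$$|P(\lambda_j)|\le CT^2|\lambda_j|^2\,\|P(Z)v\|.\tag{13}$$

To remove the factor $|\lambda_j|^2$, let $k=\lceil\omega\rceil$, let $\mathsf T_k$ be the Chebyshev polynomial, and put
$$R(z)=\left(\frac{1-\mathsf T_k(1-2z/\ell)}{2k^2z/\ell}\right)^2 .$$
Then $R(0)=1$ and $\deg R\le2\omega$. Lemma 2.3 for $[0,\ell]$ gives $|R(z)|\le C|z|^{-2}$ within distance 5 of this segment, and so at every $\lambda_j$.

Let $P\in\mathcal P_n$ and $\tilde P=PR$, which has degree at most $(T+2)\omega\le3T\omega$. By Lemma 2.3(i) and (11), $|\tilde P|\le e^9\max_E|\tilde P|$ within distance $T^{-2}$ of $E$. Cauchy's estimate then gives $|\tilde P'|\le2e^9T^2\max_E|\tilde P|$ within distance $\delta'$ of $E$. The maximum over $E$ is attained on $\partial E$, so (13) yields
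$$\max_E|\tilde P|\le2\max_j|\tilde P(\lambda_j)|\le CT^2\|P(Z)v\| .$$
Finally, Lemma 2.3(i) at the origin and (11) give
$$1=\tilde P(0)\le e^{(T+2)\omega g_E(0)}\max_E|\tilde P|\le CT^2e^{h_0T}\|P(Z)v\| .$$
The vector $v$ was chosen before $P$, so this is the lower bound.

**Upper bound.** Use the notation of Algorithm 1, so that $\Lambda=\vartheta^2\ell$ with $1\le\vartheta\le1+\delta$. Let $\Gamma$ be the positively oriented boundary of $E+\{x+iy:|x|,|y|\le\delta\}$. Its points have distance between $\delta$ and $2\delta$ from $E$.

The length of $\Gamma$ in each unit vertical strip is bounded, and $2$ is an interior point of $\Omega$. Hence (11) gives
$$\int_\Gamma|\Psi(\zeta)|\,|d\zeta|\le Ce^{5T\sqrt\delta}.\tag{14}$$
By Theorem 3.4(a) and (c), $\|(\zeta-Z)^{-1}\|\le C_\delta$ on $\Gamma$, and $\Gamma$ encloses every eigenvalue except $\lambda_*$, if it exists.

The polynomial $P_0$ has real coefficients and degree $n-2$. By Cauchy's formula,
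$$\frac1{2\pi i}\int_\Gamma\frac{\Psi(\zeta)}{\zeta-z}\,d\zeta=\begin{cases}P_0(z)&\text{inside }\Gamma,\\P_0(z)-\Psi(z)&\text{outside }\Gamma.\end{cases}$$
At $z=0$, (11) and (14) give $|P_0(0)|\ge ce^{h_0T/(1+\delta)}$, provided that $\delta$ is small and $T\ge T_0(\delta)$.

If $\lambda_*$ exists, it is simple, so the factor $1-z/\lambda_*$ removes its contribution. Thus
$$P(Z)=\frac{I-Z/\lambda_*}{2\pi i\,P_0(0)}\int_\Gamma\Psi(\zeta)(\zeta-Z)^{-1}d\zeta .$$
Here $\|I-Z/\lambda_*\|\le3$, because $|\lambda_*-\|H\||\le\|J\|=o(\lambda_*)$. If there is no such eigenvalue, the same formula holds without this factor. In either case,
$$\|P(Z)\|\le C_\delta\exp\Big(5T\sqrt\delta-\frac{h_0T}{1+\delta}\Big).$$
Choose $\delta$ small in terms of $\eta$. For $T<T_0(\delta)$, take $P=1$ and enlarge $C_\eta$. ∎

Algorithm 1 needs the outlying eigenvalue. However, residuals obey the same polynomial formula as errors. So (12) also gives the exact worst-case exponent of the minimal residual method GMRES on $F$, which needs no spectral information.

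We now return to scheme (1), with the largest inertial parameter allowed in [20]. There $\theta$ is written $\alpha/2$.

**Corollary 3.7** *Consider (2) with $q=0$. Fix $\gamma\in(0,1)$ and $\theta\in[0,1)$. Run (1) with $\tau=\gamma/\|M\|$ and $\alpha_n=\min\{\theta,\epsilon_n/\|u_n-u_{n-1}\|\}$, where $0\le\psi_n<1$, $\psi_n\to0$, $\epsilon_n>0$ and $\epsilon_n^{1/n}\to1$. Let $\varrho$ be the supremum of $\limsup_n\|u_n\|^{1/n}$ over all $u_0,u_1$ in a sufficiently small neighbourhood of the solution $0$. Then, in probability,*
$$m^{5/3}(1-\varrho)\to\frac{\gamma}{3^{1/3}(1-\theta)} .$$

*Proof* Put $f(x)=1-x+x^2$. While the projections and the safeguard are inactive,
$$u_{n+1}=(1-\psi_n)f(\tau M)\big((1+\theta)u_n-\theta u_{n-1}\big).\tag{15}$$
The characteristic roots of the limiting recurrence solve $r^2=f(\tau\lambda)((1+\theta)r-\theta)$, where $\lambda$ runs over the eigenvalues of $M$.

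We have $\|M\|=(1+o(1))m^2/4$, and the outlying eigenvalue satisfies $\tau\lambda\to\gamma$. Since $0<f(\gamma)<1$, its roots lie in a fixed disc of radius less than one.

By Theorem 3.4, the other eigenvalues satisfy $\tau\lambda=O(1/m)$ and $|\lambda|\le C\operatorname{Re}\lambda$. Their roots are $\theta+o(1)$ and $1-\tau\lambda/(1-\theta)+O(|\tau\lambda|^2)$. The largest modulus is therefore
$$\varrho_0=1-(1+o(1))\frac{\tau\mu}{1-\theta},\qquad\text{where}\quad\tau\mu=(1+o(1))\,\gamma\,(3m^5)^{-1/3}.$$

Since $\psi_n\to0$, the solutions of (15) with bounded initial data are uniformly $O((\varrho_0+\eta)^n)$ for every $\eta>0$. Almost surely $0$ is interior to $\mathcal D$, and $\epsilon_n$ decays more slowly than any geometric sequence. So (15) holds for all $n$ when the initial data are small, and $\varrho\le\varrho_0$.

Conversely, restrict (15) to an eigenvector for which $\varrho_0$ is attained. Perron's theorem [13, Chapter 8] gives a solution whose consecutive ratios tend to the dominant root; for $\theta=0$ this is immediate. A small multiple of its real or imaginary part shows that $\varrho\ge\varrho_0$. ∎

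## 4 Numerical illustrations

The numbers below are evaluations of the proved limits. They are not simulations, and they do not predict iteration counts in the dimensions $m\le30$ tested in [20].

**Example 4.1** The HpHard experiment in [20] uses $\gamma=0.7$ and $\alpha=0.6$, so that $\theta=0.3$. Each iteration of (1) costs two evaluations. Table 1 lists the evaluations needed per unit of $\ln(1/\varepsilon)$. Its first two rows are local rates for $q=0$, with $\varepsilon\to0$ before $m\to\infty$. The last row takes the limits in the opposite order.

**Table 1** Leading-order cost on the HpHard problem

| Method | Exact value | Approximation |
|---|---|---|
| Korpelevich's method | $\frac2{0.7}(3m^5)^{1/3}$ | $4.12\,m^{5/3}$ |
| Scheme (1) with $\theta=0.3$ | $2(3m^5)^{1/3}$ | $2.88\,m^{5/3}$ |
| Best span method | $(m/3)^{1/3}/\sqrt{2^{5/3}-3}$ | $1.66\,m^{1/3}$ |

With these parameters, inertia saves asymptotically 30 percent of the work of Korpelevich's method. The shrinking parameters $\psi_n$ do not affect the limiting linear rate.

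**Example 4.2** Apart from one outlier, the real parts of the eigenvalues of $M$ range asymptotically from $\mu$ to $m/3$. For a symmetric matrix with spectrum in this interval, the Chebyshev method needs $(m/3)^{1/3}\ln(1/\varepsilon)$ evaluations to leading order. The imaginary parts reach only about $2.75\mu$, a vanishing fraction of the length of the interval. By Theorem 3.6 they nevertheless raise the optimal cost by the factor $1/\sqrt{2^{5/3}-3}\approx2.39$.
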